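# Conditional Quantile Processes under the Slutsky Inequality Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile demand functions are usually estimated under smoothness in prices and income, and the Slutsky inequality is then imposed or tested. We ask what the inequality delivers with no smoothness at all. We construct a confidence band for the entire conditional quantile function that is valid for every sample size and every design. With $d$ goods and budgets whose density is bounded above and away from zero, its average width is of order $(\log^3n/n)^{1/4}$ if $d=2$ and $(\log n/n)^{1/(2d)}$ if $d\ge3$. No valid band has width of smaller order. Under bounds on compensated price effects and on the conditional density, these are also the minimax rates in the sup norm, and the pointwise minimax rates are $(\log^2n/n)^{1/4}$ and $n^{-1/(2d)}$. With two goods, these are the rates for functions that are Lipschitz in both price and income, multiplied by exactly $\sqrt{\log n}$. Series quantile regression cannot attain them, whatever the series terms.

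## 1. Introduction

Conditional quantile functions are a standard description of demand in a heterogeneous population. Suppose that there are two goods, and let $Q(u,x)$ be the $u$-quantile of the demand for the first good at the budget $x=(p,w)$, where $p$ is its relative price and $w$ is income. Consumer theory implies the Slutsky inequality
$$
\partial_pQ(u,x)+Q(u,x)\,\partial_wQ(u,x)\le 0\qquad\text{for all }u\text{ and }x. \tag{1}
$$
Belloni, Chernozhukov, Chetverikov and Fernández-Val [4] develop series estimators and uniform confidence bands for $(u,x)\mapsto Q(u,x)$, and they test (1) on gasoline data. Their sup-norm rate is optimal when $Q$ has more than three derivatives in $(p,w)$. Their bands also need undersmoothing, for which they note that no justified rule is available.

In this paper we ask whether (1) can take the place of the smoothness assumptions. It is one inequality for a function of two covariates, and it puts no bound on income effects. However, it holds at every quantile index. In terms of the conditional distribution function $F$, it says that $F(q|x)$ increases along the direction $(1,q)$, and this direction turns with $q$. We exploit this by estimating a single value $F(q|x)$ from a chain of nearby budgets, each of which contributes a different part of its demand distribution.

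With $d$ goods, the answer is given by the rates
$$
\delta_n=\begin{cases}(\log^3n/n)^{1/4},&d=2,\\ (\log n/n)^{1/(2d)},&d\ge3,\end{cases}
\qquad
\gamma_n=\begin{cases}(\log^2n/n)^{1/4},&d=2,\\ n^{-1/(2d)},&d\ge3.\end{cases}
$$
The first set of results is constructive. The chain statistic has a bias of known sign, so it yields a finite-sample band without undersmoothing. Under the Slutsky inequality alone the band has average width $\delta_n$, even if demand is discontinuous or has atoms. On a regular subclass that still leaves income effects unbounded, the associated estimator attains $\delta_n$ in the sup norm and $\gamma_n$ pointwise. The second set of results shows that these three rates are exact, including the logarithms, and that the QR-series estimator of [4] converges no faster than $n^{-1/(2d+2)}$.

The restriction we use is known. It is a form of the weak axiom of stochastic revealed preference (Bandyopadhyay, Dasgupta and Pattanaik [2]). Its differential form for quantiles is due to Dette, Hoderlein and Neumeyer [11]. Hoderlein and Stoye [16] and Hausman and Newey [15] show that with two goods it exhausts the content of rationality. The population bounds on counterfactual demand in [16] and in Kitamura and Stoye [18] are the closest antecedents of our chains, but they concern finitely many budgets with known demand distributions.

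On the statistical side, Blundell, Kristensen and Matzkin [6], Blundell, Horowitz and Parey [5], and Chernozhukov, Newey and Santos [10] combine restrictions from consumer theory with smoothness or sieve approximation conditions. Beigman and Vohra [3] study the learning of one consumer's demand, and obtain positive results under a Lipschitz condition in income. Dümbgen [13] constructs optimal bands from monotonicity or convexity alone, for one covariate. We have not found exact rates or finite-sample bands for the quantile demand process in this literature.

Several of our tools are borrowed. That control of $\partial_q$ and $\partial_p+q\partial_w$ gives control of $\partial_w$ is Hörmander's commutator principle [17]. Averaging over trajectories of these two vector fields is used in kinetic theory; see Dietert, Mouhot, Niebel and Zacher [12] and the references there. Our trajectories must in addition be monotone in price and run through observed budgets. The logarithmic transformation in our statistic follows Catoni [7]. We pass from distributions to quantiles by the rearrangement of Chernozhukov, Fernández-Val and Galichon [9]. The lower bounds use standard testing reductions (Tsybakov [20]).

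**Plan of the paper.** Section 2 sets out the model and the estimator. Section 3 gives the upper bounds and Section 4 the lower bounds. The proofs are in Appendices A and B.

**Notation.** We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$. The constant $C$ may depend on $d$, the confidence level, and the fixed sets and constants in the conditions. The symbol $|A|$ denotes cardinality or volume. For $y\in\mathbb R^{d-1}$, we write $y=(y^1,y^\perp)$ with $y^1$ the first coordinate, and put $\tilde y=(y^\perp,1)$. When $d=2$, components marked $\perp$ are absent.

## 2. Demand Framework

### 2.1. Model

There are $d\ge2$ goods, and the last one is the numeraire. A budget $x=(p,w)$ consists of $d-1$ prices and an income. It lies in a compact rectangle $\mathcal X\subset\mathbb R^d$. The demand $Y$ for the first $d-1$ goods lies in $[0,1]^{d-1}$.

A *model* is a Markov kernel $(P_x)_{x\in\mathcal X}$, where $P_x$ is the law of $Y$ at the budget $x$. Given budgets $X_1,\dots,X_n$, the observations $Y_i$ are independent with laws $P_{X_i}$. We write $F(q|x)=P_x(Y^1\le q)$ and $Q(u,x)=\inf\{q:F(q|x)\ge u\}$.

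### 2.2. Main Regularity Conditions

**Condition SL.** *Whenever $x$ and $x+h$ lie in $\mathcal X$, with $h=(\theta,s)\in\mathbb R^{d-1}\times\mathbb R$,*
$$
\Delta(x,h):=P_{x+h}(\theta'Y\le s)-P_x(\theta'Y\le s)\ge0 .
$$

This is the Slutsky inequality written without derivatives. It holds if consumers exhaust their budgets, obey the weak axiom of revealed preference, and have tastes independent of $X$. Indeed, a bundle chosen at $x$ with $\theta'Y\le s$ is affordable at $x+h$. A bundle chosen at $x+h$ with $\theta'Y>s$ is strictly affordable at $x$. No consumer makes both choices.

For $d=2$ and a smooth model with conditional density $f$, we have $\partial_pF+q\partial_wF=-f\cdot(\partial_pQ+Q\partial_wQ)$ at $q=Q(u,x)$. This links Condition SL to (1).

**Condition D.** *The budgets are i.i.d. with a density $g$ such that $0<\underline g\le g\le\bar g$ on $\mathcal X$.*

The density $g$ is unknown and need not be continuous. Fix a nondegenerate compact interval $\mathcal U\subset(0,1)$ and a nondegenerate compact rectangle $\mathcal X_0\subset\operatorname{int}\mathcal X$. For pointwise and sup-norm errors we also use the following condition.

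**Condition R.** *For a constant $M$ and all $x,x+h\in\mathcal X$:*

- *R.1. $F(\cdot|x)$ has a density bounded by $M$.*
- *R.2. $|F(q|x)-u|\ge|q-Q(u,x)|/M$ for all $q\in[0,1]$ and $u\in\mathcal U$.*
- *R.3. $\Delta(x,h)\le M\|h\|$.*

Conditions R.1 and R.2 are the usual density bounds of quantile regression. Condition R.3 bounds compensated price effects only. Let $\mathcal S$ be the class of models satisfying Condition SL, and let $\mathcal S_M$ be the subclass that also satisfies Condition R.

### 2.3. Chains of Budgets

The construction has one input $a\ge1$. Put $\rho=1$ if $d=2$ and $\rho=1/2$ if $d\ge3$. Let $b=(a/n)^{1/(2d)}$, and let $K$ be the smallest positive integer with $(\rho/8)^K\le b$. Put $D=K$ if $d=2$ and $D=1$ if $d\ge3$. Define
$$
\varepsilon=\sqrt D\,b,\qquad \lambda=a/\varepsilon,\qquad \tau=\varepsilon/D,\qquad \tau_j=\rho^j\tau,\qquad b_j=(\rho/8)^{K-j}.
$$
For $0\le j\le K$ and $1\le k\le D$, define the cells
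$$
C_{jk}=[t_{jk},\,t_{jk}+\tau_j]\times[\tau_jb_j,\,2\tau_jb_j]^{d-1},\qquad t_{jk}=2k\tau+2\sum_{l<j}\tau_l .
$$
Since $\tau_{j+1}b_{j+1}=8\tau_jb_j$, the cells are disjoint. They lie in $[0,6\varepsilon]^d$.

Fix a target $(x,q)\in\mathcal X\times[0,1]$ and a sign $\sigma\in\{-,+\}$. The budget with *local coordinates* $(v,z)\in\mathbb R\times\mathbb R^{d-1}$ is
$$
x+\sigma v\,(1,0,\dots,0,q)+(0,-z^{(1)},\dots,-z^{(d-2)},z^{(d-1)}).
$$
Thus $v$ is a change in the first price, compensated at the quantity $q$. The vector $z$ lowers the other prices and adds income. This change of coordinates preserves volume. Let $I_{jk}$ be the set of indices $i$ for which the local coordinates of $X_i$ lie in $C_{jk}$.

A *chain* is a choice of $k$ and of indices $i_j\in I_{jk}$ for $j=0,\dots,K$. Write $x_j=X_{i_j}$ and $x_{-1}=x$. For $-1\le j<K$, let $(\theta_j,s_j)=\sigma(x_{j+1}-x_j)$, and define subsets of $[0,1]^{d-1}$ by
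$$
G_j=\{y:\theta_j'y\le s_j\}\ \text{ if }\sigma=-,\qquad G_j=\{y:\theta_j'y>s_j\}\ \text{ if }\sigma=+ .
$$
Put $G_K=\emptyset$. Condition SL gives $P_{x_j}(G_j)\ge P_{x_{j+1}}(G_j)$.

Let $G=\{y^1\le q\}$ and $F^-=F$ if $\sigma=-$. Let $G=\{y^1>q\}$ and $F^+=1-F$ if $\sigma=+$. In both cases $F^\sigma(q|x)=P_x(G)$.

**Lemma 1 (Chain Identity).** *For every chain, $G\supset G_{-1}\supset\dots\supset G_K$, and $G\setminus G_j\subset\{|y^1-q|\le15d\,b_j\}$ for $0\le j\le K$. Moreover,*
$$
\begin{aligned}
F^\sigma(q|x)-\sum_{j=1}^KP_{x_j}(G_{j-1}\setminus G_j)={}&P_x(G\setminus G_{-1})+P_{x_0}(G_{-1}\setminus G_0)\\
&+\sum_{j=-1}^{K-1}\big[P_{x_j}(G_j)-P_{x_{j+1}}(G_j)\big].
\end{aligned}\tag{2}
$$
*Under Condition SL, every term on the right is nonnegative.*

### 2.4. Chain Estimator

Let $E^*$ denote the average over chains, with $k$ uniform and, given $k$, the indices $i_j$ independent and uniform on $I_{jk}$. Define
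$$
\omega_i=E^*\sum_{j=1}^K1\{i_j=i,\ Y_i\in G_{j-1}\setminus G_j\},\qquad
L^\sigma(x,q)=\frac1\lambda\sum_{i=1}^n\log(1+\lambda\omega_i).
$$
If some $I_{jk}$ is empty, set every $\omega_i$ to zero.

For a function $H(x,q)$, let $\mathcal RH(u,x)=\int_0^11\{H(x,q)<u\}\,dq$. The operator $\mathcal R$ reverses order, and $\mathcal RF=Q$. The estimator and the band are
$$
\widehat Q=\mathcal RL^-,\qquad \underline Q=\mathcal R(1-L^++\varepsilon),\qquad \overline Q=\mathcal R(L^--\varepsilon).
$$

## 3. Uniform Confidence Bands and Rates of Convergence

Fix $\alpha\in(0,1/2)$. Put $B=(5dn^2)^{d+1}$ and $a_\alpha=\log(2B/\alpha)$. Then $\varepsilon\asymp\delta_n$ when $a=a_\alpha$, and $\varepsilon\asymp\gamma_n$ when $a=1$.

**Theorem 1 (Finite-Sample Coverage).** *Suppose that Condition SL holds and $a=a_\alpha$. Then, for every $n\ge2$ and all budgets $X_1,\dots,X_n$,*
$$
P\Big(\underline Q(u,x)\le Q(u,x)\le\overline Q(u,x)\ \text{ for all }(u,x)\in(0,1)\times\mathcal X\ \Big|\ X_1,\dots,X_n\Big)\ge1-\alpha .
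$$

**Theorem 2 (Width and Rates of Convergence).** *Suppose that Condition D holds.*

*(1) If $a=a_\alpha$, then*
$$
\sup_{\mathcal S}E\int_{\mathcal X}\int_0^1|\overline Q-\underline Q|\,du\,dx\lesssim\delta_n .
$$
*(2) If $a=a_\alpha$, then*
$$
\sup_{\mathcal S_M}E\sup_{\mathcal U\times\mathcal X_0}\big(|\overline Q-\underline Q|+|\widehat Q-Q|\big)\lesssim\delta_n .
$$
*(3) If $a=1$, then*
$$
\sup_{\mathcal S_M}\ \sup_{\mathcal U\times\mathcal X_0}E|\widehat Q-Q|\lesssim\gamma_n,\qquad
\sup_{\mathcal S}E\int_{\mathcal X}\int_0^1|\widehat Q-Q|\,du\,dx\lesssim\gamma_n .
$$

**Comment 1 (Origin of the rates).** Step $j$ of a chain measures a probability of order $b_j$ from about $n\tau_j^db_j^{d-1}$ observations. If $d\ge3$, the first step dominates the variance. If $d=2$, the factors $b_j$ cancel and all $K\asymp\log n$ steps contribute equally. The steps also share a total price change $\varepsilon$, which is the order of the bias. The variance is then $K^2/(n\varepsilon^2)$, and equating it with $\varepsilon^2$ gives $\gamma_n$. We chose the constants to keep the proofs short, and the band as defined is informative only in very large samples.

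## 4. Lower Bounds

### 4.1. Optimality of the Rates

Below, $M_0$ is a constant that depends only on $d$, $\mathcal X$ and $\mathcal U$.

**Theorem 3 (Lower Bounds).** *Suppose that Condition D holds and $M\ge M_0$. The following statements hold even if $g$ is known.*

*(1) There is a smooth model $P^\circ\in\mathcal S_M$, not depending on $n$, with the following property. If a jointly measurable band $[\underline Q,\overline Q]$ covers $Q$ on all of $\mathcal U\times\mathcal X_0$ with probability at least $1-\alpha$ under every model in $\mathcal S_M$, then*
$$
E^\circ\int_{\mathcal X_0}\int_{\mathcal U}|\overline Q-\underline Q|\,du\,dx\gtrsim\delta_n .
$$
*(2) Every estimator $\widetilde Q$ satisfies $\sup_{\mathcal S_M}E\sup_{\mathcal U\times\mathcal X_0}|\widetilde Q-Q|\gtrsim\delta_n$.*

*(3) Every estimator $\widetilde Q$ satisfies $\sup_{\mathcal S_M}E|\widetilde Q(u,x)-Q(u,x)|\gtrsim\gamma_n$ at each $(u,x)\in\mathcal U\times\mathcal X_0$.*

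Since $\mathcal S_M\subset\mathcal S$, part (1) applies to every band that is valid under Condition SL.

**Comment 2 (Value of the Slutsky inequality).** For functions with $s$ derivatives in $d$ covariates, the optimal rate is $n^{-s/(2s+d)}$ pointwise and $(\log n/n)^{s/(2s+d)}$ in the sup norm (Stone [19], Chaudhuri [8]). Our exponent corresponds to $s=d/(2d-2)$. With two goods this is one full derivative in both price and income, and $\gamma_n$ and $\delta_n$ exceed the Lipschitz rates by the factor $\sqrt{\log n}$.

### 4.2. QR-Series Estimator

Let $\mathcal X_1$ be either $\mathcal X_0$ or $\mathcal X$. Let $Z$ be any nonrandom vector of $m$ functions in $L^2(\mathcal X_1)$, where both $Z$ and $m$ may depend on $n$. Let $\widehat\beta(u)$ be the $u$-quantile regression coefficient of $Y_i^1$ on $Z(X_i)$, computed from the observations with $X_i\in\mathcal X_1$. When the design matrix has full rank, ties are resolved by taking the centroid of the solution set.

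**Theorem 4 (Lower Bound for the QR-Series Estimator).** *Suppose that Condition D holds, $M\ge M_0$ and $u\in\mathcal U$. Suppose also that the design matrix has rank $m$ with probability at least $1/2$. Then, uniformly in $Z$ and $m$,*
$$
\sup_{\mathcal S_M}E\,\big\|Z'\widehat\beta(u)-Q(u,\cdot)\big\|_{L^2(\mathcal X_1)}\gtrsim n^{-1/(2d+2)} .
$$

With two goods this is $n^{-1/6}$, whereas the chain estimator has exponent $1/4$ even in the sup norm on $\mathcal X_0$.

**Comment 3 (Scope).** For $d\ge3$, Condition SL is weaker than utility maximization, and we claim no lower bound for that smaller class. We also do not claim that the integrated estimation error in Theorem 2(3) is optimal. For $d=2$, the models used for Theorem 3 have conditional densities with uniformly bounded derivatives, so adding that assumption of [4] does not improve the rates. The models used for $d\ge3$ and for Theorem 4 are smooth but do not obey such a uniform bound.

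## Appendix A. Proofs for Sections 2 and 3

### A.1. Proof of Lemma 1

Let $(v_j,z_j)$ be the local coordinates of $x_j$, so that $(v_{-1},z_{-1})=0$. Put $r_j=(z_{j+1}-z_j)/(v_{j+1}-v_j)$. For $j<K$, dividing $(\theta_j,s_j)$ by $v_{j+1}-v_j$ gives
$$
G_j=\{y^1\le q-r_j'\tilde y\}\ \text{ if }\sigma=-,\qquad G_j=\{y^1>q+r_j'\tilde y\}\ \text{ if }\sigma=+ .
$$
For $0\le j<K$, we have $v_{j+1}-v_j\in[\tau_j,3\tau_j]$, and each coordinate of $z_{j+1}-z_j$ lies in $[6\tau_jb_j,15\tau_jb_j]$. Hence $r_j\in[2b_j,15b_j]^{d-1}$. Also $r_{-1}\in[0,b_0]^{d-1}$, because $v_0\ge2\tau$.

Since $b_{j+1}\ge8b_j$, the vectors $r_j$ increase coordinatewise. As $\tilde y\in[0,1]^{d-1}$, the inclusions follow. The one for $G\setminus G_K$ is trivial because $b_K=1$. By nesting, $P_{x_j}(G_{j-1}\setminus G_j)=P_{x_j}(G_{j-1})-P_{x_j}(G_j)$, and (2) follows by telescoping. ∎

The same bounds show that, when $a\le n$,
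$$
\|x_0-x_{-1}\|\lesssim\varepsilon,\qquad \|x_{j+1}-x_j\|\lesssim\tau_j\ \ (j\ge0),\qquad \sum_{j=0}^K\tau_j\le2\varepsilon,\qquad \frac b{16}\le b_0\le\varepsilon. \tag{3}
$$

### A.2. Proof of Theorem 1

Let $E_X$ denote expectation given the budgets. Put $\mu=\sum_iE_X\omega_i$ and $\nu=\sum_iE_X\omega_i^2$, suppressing $(x,q,\sigma)$. Averaging (2) over chains gives $\mu\le F^\sigma(q|x)$. This also holds when a cell is empty, since then $\mu=0$.

**Lemma 2 (Exponential Bounds).** *We have $E_Xe^{\lambda(L^\sigma-\mu)}\le1$ and $E_Xe^{\lambda(\mu-L^\sigma)}\le e^{\lambda^2\nu}$.*

*Proof.* Given the budgets, $\omega_i\ge0$ is a function of $Y_i$, so the $\omega_i$ are independent. Thus $E_Xe^{\lambda L^\sigma}=\prod_i(1+\lambda E_X\omega_i)\le e^{\lambda\mu}$. Since $(1+t)^{-1}\le1-t+t^2$ for $t\ge0$, we also have $E_Xe^{-\lambda L^\sigma}\le e^{-\lambda\mu+\lambda^2\nu}$. ∎

The sets $G_0,\dots,G_K$ are determined by observed budgets. Hence $L^\sigma$ and $\mu$ depend on the target only through the array $(I_{jk})$.

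The local coordinates of $X_i$ are affine functions of $(p,\,w-p^1q,\,q)\in\mathbb R^{d+1}$, where $x=(p,w)$. So the array is determined by the signs of $N\le2dn(K+1)D\le2dn^2$ affine functions. An arrangement of $N$ hyperplanes in $\mathbb R^{d+1}$ has at most $\sum_{i\le d+1}2^i\binom Ni\le(2N+1)^{d+1}$ faces [14]. Therefore at most $B$ arrays occur for each $\sigma$.

For each array, Lemma 2 and Markov's inequality bound the conditional probability of $L^\sigma>\mu+\varepsilon$ by $e^{-a}=\alpha/(2B)$. With probability at least $1-\alpha$, we therefore have
$$
L^--\varepsilon\le F\le1-L^++\varepsilon
$$
at all targets. Applying $\mathcal R$ completes the proof. ∎

### A.3. Proof of Theorem 2

Let $\mathcal X_\varepsilon$ be the set of points of $\mathcal X$ at sup-distance at least $12\varepsilon$ from its boundary. For $x\in\mathcal X_\varepsilon$, all cells correspond to parallelepipeds contained in $\mathcal X$. Also $|\mathcal X\setminus\mathcal X_\varepsilon|\lesssim\varepsilon$, and $\mathcal X_0\subset\mathcal X_\varepsilon$ for large $n$.

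Let $\mathcal E(x,q,\sigma)$ be the event that $|I_{jk}|\ge n\underline g\,|C_{jk}|/2$ for all $j,k$. Let $\mathcal E$ be the intersection of these events over $x\in\mathcal X_\varepsilon$, $q\in[0,1]$ and both signs.

We use the relative deviation inequality of Vapnik and Chervonenkis [1]. For a class of sets with shatter function $\mathsf S$ and the empirical measure $\mathbb P_n$, it states that
$$
P\Big(\sup_A\frac{P(A)-\mathbb P_n(A)}{\sqrt{P(A)}}>t\Big)\le4\,\mathsf S(2n)\,e^{-nt^2/4}.
$$
Parallelepipeds have a polynomial shatter function, and $n|C_{jk}|\ge n\tau^db_0^{d-1}\gtrsim n^{1/(2d)}/K$. Taking $t^2=\underline g\,\tau^db_0^{d-1}/4$ gives $P(\mathcal E^c)\lesssim1/n$.

**Lemma 3 (Bias and Variance).** *(i) Uniformly over $\mathcal S_M$, $x\in\mathcal X_\varepsilon$, $q$ and $\sigma$, on the event $\mathcal E$ we have $0\le F^\sigma-\mu\lesssim\varepsilon$ and $\nu\lesssim\varepsilon^2/a$.*

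*(ii) Uniformly over $\mathcal S$,*
$$
\int_0^1\!\!\int_{\mathcal X_\varepsilon}E\big[1_{\mathcal E(x,q,\sigma)}\,(F^\sigma-\mu+\lambda\nu)\big]\,dx\,dq\lesssim\varepsilon .
$$

*Proof.* For $i\in I_{jk}$, Lemma 1 gives $\omega_i\le(D|I_{jk}|)^{-1}1\{|Y_i^1-q|\le15db_j\}$. Hence, on $\mathcal E(x,q,\sigma)$,
$$
\nu\lesssim\sum_{k=1}^D\sum_{j=1}^K\frac{1}{D^2n\tau_j^db_j^{d-1}}\cdot\frac1{|I_{jk}|}\sum_{i\in I_{jk}}P_{X_i}\big(|Y^1-q|\le15db_j\big). \tag{4}
$$
Next,
$$
\sum_{j=1}^K\frac1{Dn\tau_j^db_j^{d-2}}\lesssim\frac{\varepsilon^2}a. \tag{5}
$$
Indeed, for $d=2$ the sum equals $1/(n\tau^2)=\varepsilon^2/a$. For $d\ge3$, successive terms fall by the factor $2^{3d-8}\ge2$, so the sum is $\lesssim1/(nb^{2d-2})=\varepsilon^2/a$.

For (i), Condition R.1 bounds the first two terms on the right of (2) by a multiple of $b_0$. Condition R.3 and (3) bound the remaining sum by a multiple of $\varepsilon$. The bound on $\nu$ follows from R.1, (4) and (5).

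For (ii), fix the target and condition on the array $(I_{jk})$, which determines $\mathcal E(x,q,\sigma)$. The local coordinates of the observations in the cells are then independent. Each has density at most $(\bar g/\underline g)/|C_{jk}|$ on its cell.

Every term in (4) and on the right of (2) is nonnegative and involves at most two observations. So, at the cost of a constant factor, we may replace the conditional laws by uniform laws on the cells. These laws do not depend on the target. By Fubini's theorem, it suffices to bound the integral of each term over $(x,q)$ with the local coordinates held fixed.

If $q$ is also fixed, then $x_j=x+\xi_j$, and neither $\xi_j$ nor $G_j$ depends on $x$. Since probabilities lie in $[0,1]$,
$$
\int_{\mathcal X_\varepsilon}\big[P_{x+\xi_j}(G_j)-P_{x+\xi_{j+1}}(G_j)\big]dx\le\big|(\mathcal X_\varepsilon+\xi_j)\setminus(\mathcal X_\varepsilon+\xi_{j+1})\big|\lesssim\|\xi_{j+1}-\xi_j\| .
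$$
By (3), these terms contribute $O(\varepsilon)$ in total.

For the other terms, translate $x$ at fixed $q$ and use
$$
\int_0^1\!\!\int_{\mathcal X}P_x(|Y^1-q|\le t)\,dx\,dq\le2t|\mathcal X| .
$$
The first two terms on the right of (2) then contribute $O(b_0)$. By (4) and (5), the term $\lambda\nu$ contributes $O(\lambda\varepsilon^2/a)=O(\varepsilon)$. ∎

We now prove the theorem. Each of $\widehat Q$, $\underline Q$ and $\overline Q$ equals $\mathcal RH$ for a function $H$ with $|H-F|\le|L^\sigma-F^\sigma|+\varepsilon$ for one of the signs.

**Step 1 (Integrated bounds).** Fubini's theorem gives
$$
\int_0^1|\mathcal RH-Q|\,du\le\int_0^1(|H-F|\wedge1)\,dq .
$$
By Lemma 2, $E_X(L^\sigma-F^\sigma)_+\le1/\lambda\le\varepsilon$. By Lemma 2 and Jensen's inequality, $E_X(\mu-L^\sigma)\le\lambda\nu$. Hence
$$
E_X|L^\sigma-F^\sigma|\le F^\sigma-\mu+\lambda\nu+2\varepsilon .
$$
Apply Lemma 3(ii), and bound the integrand by one outside $\mathcal X_\varepsilon$ and on $\mathcal E^c$. This proves part (1) and the second claim of part (3).

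**Step 2 (Sup norm).** For $u\in\mathcal U$, Condition R.2 gives
$$
|\mathcal RH(u,x)-Q(u,x)|\le\int_0^11\big\{|q-Q(u,x)|\le M|H(x,q)-F(q|x)|\big\}\,dq. \tag{6}
$$
The right side is at most $2M\sup_q|H-F|$. At most $B$ arrays occur, so Lemmas 2 and 3(i) and Jensen's inequality yield, on $\mathcal E$,
$$
E_X\sup_{\mathcal X_0\times[0,1]}|L^\sigma-\mu|\le\lambda^{-1}\log(2B)+\lambda\sup\nu\lesssim\varepsilon .
$$
Adding the bias bound of Lemma 3(i) proves part (2), since the loss is bounded on $\mathcal E^c$.

**Step 3 (Pointwise bound).** If $a=1$, then $\lambda^2\nu\lesssim1$ on $\mathcal E$. Lemmas 2 and 3(i) then give $E_X(L^--F)^2\lesssim\varepsilon^2$ on $\mathcal E$. By (6) and Chebyshev's inequality,
$$
E|\widehat Q(u,x)-Q(u,x)|\lesssim\frac1n+\int_0^1\min\Big(1,\frac{\varepsilon^2}{(q-Q(u,x))^2}\Big)dq\lesssim\varepsilon .
$$
This proves the first claim of part (3). ∎

## Appendix B. Proofs for Section 4

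### B.1. Perturbations that Preserve the Slutsky Inequality

Let $\varphi$ be a density that is positive exactly on $(-1/8,1/8)$ and has a smooth square root. Let $\Phi$ be its distribution function. Let $p_*$ be the center of the price rectangle, and choose $\kappa>0$ with $\kappa\|p-p_*\|\le1/32$ on $\mathcal X$.

For $t\in[3/8,5/8]$, let $f_x^t$ be the density of
$$
Y=(t,\tfrac12,\dots,\tfrac12)-\kappa(p-p_*)+\xi ,
$$
where $\xi$ has i.i.d. coordinates with density $\varphi$. Let $F^t$ be the corresponding distribution function of $Y^1$. Its quantile function is
$$
Q^t(u,x)=t+\Phi^{-1}(u)-\kappa(p^1-p_*^1).
$$
The model $P^\circ$, with quantile function $Q^\circ$, is the case $t=1/2$.

Choose $\varrho\in(0,1/32]$ with $\Phi^{-1}(\mathcal U)+[-3\varrho,3\varrho]\subset(-1/8,1/8)$. Let $\psi$ be a smooth density supported in $[15/32,17/32]^{d-2}$, with $\psi=1$ if $d=2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$.

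**Lemma 4 (Admissible Perturbations).** *There are constants $\eta_0>0$ and $M_0$ with the following property. Let $t\in[3/8,5/8]$, $u\in\mathcal U$ and $\ell>0$. Let $H(x,q)$ be smooth, and suppose that each $x$-section of its support lies in an interval of length at most $2\ell$ inside $\{q:|q-Q^t(u,x)|\le2\varrho\}$. Suppose also that, for all unit vectors $\theta$ and all $y\in[0,1]^{d-1}$,*
$$
|\partial_qH|\le\eta_0,\qquad \big|(\theta,\theta'y)'\nabla_xH(x,y^1)\big|\le\eta_0\big(1+\|\theta^\perp\|/\ell\big). \tag{7}
$$
*Then the densities $f_x^t(y)+\partial_qH(x,y^1)\psi(y^\perp)$ define a model in $\mathcal S_{M_0}$ with $F=F^t+H$. The likelihood ratio of one observation with respect to the unperturbed model is $1+\zeta$, where $|\zeta|\le1/2$ and, under the unperturbed model, $E\zeta=0$ and $E\zeta^2\lesssim\iint(\partial_qH)^2\,dx\,dq$.*

*Proof.* At the budget $x$, the perturbation integrates to zero and is supported in the box
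$$
\mathcal B_x=\{|y^1-Q^t(u,x)|\le2\varrho\}\times[15/32,17/32]^{d-2}.
$$
On the $\varrho$-neighborhood of $\mathcal B_x$, the density $f_x^t$ exceeds a positive constant. For small $\eta_0$, this gives the claims about $\zeta$, and also R.1.

Since $|H|\le4\varrho\eta_0$, each quantile with index in $\mathcal U$ moves by at most $\varrho$ when $\eta_0$ is small. The density of $Y^1$ is therefore bounded below within distance $\varrho$ of each such quantile. Together with monotonicity of $F$, this gives R.2.

It remains to check SL and R.3. They are trivial for $\theta=0$. Let $h=(\theta,s)$ with $\|\theta\|=1$, and let $\Pi=\{y:\theta'y=s\}$. By the divergence theorem, the derivative of $x\mapsto P_x(\theta'Y\le s)$ in the direction $h$ is
$$
\kappa\int_\Pi f_x^t+\theta^1\int_\Pi h'\nabla_xH(x,y^1)\,\psi(y^\perp). \tag{8}
$$
The integrals are with respect to surface measure, which is a unit point mass when $d=2$.

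The gradient of $y^1$ along $\Pi$ has norm $\|\theta^\perp\|$. So the second integrand is supported on a set of measure $\lesssim\min(1,\ell/\|\theta^\perp\|)$, and (7) shows that the second term is $O(\eta_0)$. This term vanishes unless $\Pi$ meets $\mathcal B_x$, and in that case the first term exceeds a positive constant.

For small $\eta_0$, the derivative (8) is therefore nonnegative and bounded. Integrating it along segments in $\mathcal X$ gives SL and R.3. ∎

**Lemma 5 (Local Perturbations).** *Let $\delta\in\{\gamma_n,\delta_n\}$, and let $\eta>0$ be a sufficiently small constant. For large $n$ and every $(u,x_0)\in\mathcal U\times\mathcal X_0$, there is a function $H$ that satisfies Lemma 4 with $t=1/2$ and is supported in $\{|p^1-p_0^1|<\delta\}$. It lowers the $u$-quantile at $x_0$ by at least $\eta\delta/(10M_0)$. Moreover, $nE\zeta^2\lesssim\eta^2$ if $\delta=\gamma_n$, and $nE\zeta^2\lesssim\eta^2\log n$ if $\delta=\delta_n$.*

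*Proof.* Put $q_0=Q^\circ(u,x_0)$ and
$$
r=q-q_0,\qquad v=p^1-p_0^1,\qquad z=(p^\perp-p_0^\perp,\ w-w_0-q_0v).
$$
At $q=y^1$, the derivatives of $v$ and $z$ in the direction $(\theta,\theta'y)$ are
$$
\dot v=\theta^1,\qquad \dot z=\big(\theta^\perp,\ \theta^1r+(\theta^\perp)'y^\perp\big). \tag{9}
$$

*Case $d\ge3$.* Take $\ell=\delta$ and
$$
H=\eta\delta\,\chi(v/\delta)\,\chi(\|z\|/\delta^2)\,\chi(r/\delta).
$$
On the support, $\|\dot z\|\lesssim\delta+\|\theta^\perp\|$, so (7) holds for small $\eta$. Since $|\partial_qH|\lesssim\eta$ and the support has volume $O(\delta^{2d})$, we get $\iint(\partial_qH)^2\lesssim\eta^2\delta^{2d}$.

*Case $d=2$.* Take $\ell=\varrho$, $\bar\tau=\delta/\log n$ and $\iota=n^{-1/10}$. For $\mathbf s\in\mathbb R^2$, define
$$
\Lambda(\mathbf s)=-\tfrac12\,\chi(\|\mathbf s\|/\varrho)\log(\|\mathbf s\|^2+\iota^2),\qquad H=\eta\bar\tau\,\chi(v/\delta)\,\Lambda(r,z/\bar\tau).
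$$
Then $0\le\Lambda\le\Lambda(0)=(\log n)/10$ and $\|\nabla\Lambda(\mathbf s)\|\lesssim1/(\|\mathbf s\|+\iota)$. By (9), the directional derivative in (7) is at most a constant times
$$
\eta\,(\bar\tau/\delta)\log n+\eta\,|r|\,\big|\partial_2\Lambda(r,z/\bar\tau)\big|\lesssim\eta .
$$
Also $|\partial_qH|\lesssim\bar\tau/\iota\to0$ and $|\partial_q^2H|\lesssim\bar\tau/\iota^2\to0$. Finally,
$$
\iint(\partial_qH)^2\lesssim\eta^2\bar\tau^3\delta\int_{\mathbb R^2}\|\nabla\Lambda\|^2\lesssim\eta^2\bar\tau^3\delta\log n=\frac{\eta^2\delta^4}{\log^2n}.
$$

In both cases, $|q-Q^\circ(u,x)|=|r+\kappa v|\le2\varrho$ on the support for large $n$, so Lemma 4 applies. The bounds on $nE\zeta^2$ follow from the definitions of $\gamma_n$ and $\delta_n$. Since $F(q_0|x_0)\ge u+\eta\delta/10$, Condition R.1 gives the shift in the quantile. ∎

### B.2. Proof of Theorem 3

**Step 1 (Part (3)).** Apply Lemma 5 with $\delta=\gamma_n$. For small $\eta$, the perturbed and unperturbed laws of the sample are at total variation distance at most $1/2$. Their quantiles at $(u,x)$ differ by a multiple of $\gamma_n$. Le Cam's two-point bound gives the claim.

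**Step 2 (A sparse mixture).** Let $\delta=\delta_n$. Write the range of $p^1$ in $\mathcal X_0$ as $[\underline p,\overline p]$, and put $N=\lfloor(\overline p-\underline p)/(2\delta)\rfloor$. Fix $u\in\mathcal U$, the coordinates $(p^\perp,w)$ of a point of $\mathcal X_0$, and an offset $o\in[0,2\delta)$. For $l=1,\dots,N$, let $x_l$ have these coordinates and first price $\underline p+o+2\delta(l-1)$.

Let $H_l$ be the perturbation of Lemma 5 at $(u,x_l)$. Let $\zeta_l$ be its relative perturbation, and let $q_l$ be the resulting $u$-quantile at $x_l$. Put $\varsigma=(1-2\alpha)/100$. Since $\log N\asymp\log n$, we can fix $\eta$ so that $nE^\circ\zeta_l^2\le\varsigma\log N$.

The $H_l$ have disjoint supports in $p^1$. So, for every $S\subset\{1,\dots,N\}$, the sum $\sum_{l\in S}H_l$ defines a model in $\mathcal S_M$. Its $u$-quantile at $x_l$ is $q_l$ for each $l\in S$. Its likelihood ratio is $\prod_{l\in S}\Gamma_l$, where $\Gamma_l=\prod_i(1+\zeta_l(X_i,Y_i))$.

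Draw $S$ by including each $l$ independently with probability $\pi=N^{-3/4}$, and let $\bar P$ be the resulting law of the sample. With $S'$ an independent copy of $S$,
$$
E^\circ\Big(\frac{d\bar P}{dP^\circ}\Big)^2=E\Big(1+\sum_{l\in S\cap S'}E^\circ\zeta_l^2\Big)^n\le(1+\pi^2N^\varsigma)^N\to1 .
$$
Hence the total variation distance between $\bar P$ and $P^\circ$ tends to zero.

**Step 3 (Part (1)).** Let $T$ be the set of $l$ for which the band at $(u,x_l)$ does not contain $q_l$. Coverage implies $S\cap T=\emptyset$. Given the data, the events $\{l\in S\}$ are independent with odds $\pi\Gamma_l/(1-\pi)$. Therefore
$$
1-\alpha\le\bar E\prod_{l\in T}(1+\pi\Gamma_l)^{-1}=E^\circ\prod_{l\in T}(1+\pi\Gamma_l)^{-1}+o(1). \tag{10}
$$

Let $T'=\{l:\Gamma_l<N^{-1/8}\}$. Since $\log(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$, we have $-E^\circ\log\Gamma_l\le\varsigma\log N$. Also $E^\circ(\log\Gamma_l)_+\le E^\circ\Gamma_l=1$. Markov's inequality gives $P^\circ(l\in T')\le8\varsigma+o(1)$, and then
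$$
P^\circ(|T'|>N/4)\le32\varsigma+o(1).
$$

If $|T|\ge N/2$ and $|T'|\le N/4$, the product in (10) is at most $(1+N^{-7/8})^{-N/4}$, which tends to zero. Hence
$$
P^\circ(|T|<N/2)\ge1-\alpha-32\varsigma-o(1).
$$
The band also covers $Q^\circ$ with $P^\circ$-probability at least $1-\alpha$. For large $n$, with probability at least $(1-2\alpha)/2$, it therefore contains both $q_l$ and $Q^\circ(u,x_l)$ for more than $N/2$ values of $l$. It follows that
$$
E^\circ\sum_{l=1}^N|\overline Q-\underline Q|(u,x_l)\gtrsim N\delta\gtrsim1 ,
$$
uniformly in $(u,p^\perp,w,o)$. Integrating over these variables proves part (1), because $o$ ranges over an interval of length $2\delta_n$.

**Step 4 (Part (2)).** Suppose that $\widetilde Q$ has maximal sup-norm risk $R$. By Markov's inequality, the band $\widetilde Q\pm4R$ has coverage at least $3/4$ over $\mathcal S_M$. Part (1) with $\alpha=1/4$ gives $R\gtrsim\delta_n$. ∎

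### B.3. Proof of Theorem 4

Let $R$ be the maximal risk, let $V$ be the span of $Z$, and put $\delta=n^{-1/(2d+2)}$.

**Step 1 (Variance).** We show that $R\gtrsim\sqrt{m/n}$. Let $\Omega$ be the event that the design matrix has rank $m$. On $\Omega$ the fitted function does not depend on the basis of $V$. So we take $Z$ orthonormal in $L^2(\mathcal X_1)$ and zero elsewhere. Let $\beta^\circ$ be the coefficient vector of the projection of $Q^\circ(u,\cdot)$ on $V$. Then $R\ge E^\circ[1_\Omega\|\widehat\beta-\beta^\circ\|]$.

For $s\in\{-1,1\}^m$, let $P_s$ be the law of a $P^\circ$ sample after adding $cn^{-1/2}Z(X_i)'s$ to each $Y_i^1$. These laws are auxiliary and need not belong to $\mathcal S_M$. If $s$ and $s'$ differ in one coordinate, the squared Hellinger distance per observation is $O(c^2/n)$, because $\sqrt\varphi$ is smooth. For a small constant $c$, the total variation distance between $P_s$ and $P_{s'}$ is therefore at most $1/4$.

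Let $J$ count the coordinates in which the sign of $\widehat\beta-\beta^\circ$ differs from $s$. Since $P_s(\Omega)\ge1/2$, Assouad's argument shows that the average of $E_s[1_\Omega J]$ over $s$ is at least $m/8$. By regression equivariance, for every $s$,
$$
E^\circ\big[1_\Omega\|\widehat\beta-\beta^\circ\|\big]=E_s\big[1_\Omega\|\widehat\beta-\beta^\circ-cn^{-1/2}s\|\big]\ge\frac{c}{\sqrt{nm}}\,E_s[1_\Omega J].
$$
Averaging over $s$ proves the claim.

**Step 2 (Approximation).** Write $\bar p=p^1-p_*^1$ and $t_u=t+\Phi^{-1}(u)$. For $t\in[3/8,5/8]$, $\varpi\in[\delta^{-2},2\delta^{-2}]$ and $\|\varpi^\perp\|\le\delta^{-2}$, define
$$
\vartheta(x)=\varpi\big(w+\kappa\bar p^{\,2}/2-t_u\bar p\big)+(\varpi^\perp)'p^\perp,\qquad r=q-Q^t(u,x),
$$
and put $H=\eta\delta\cos\vartheta(x)\,\chi(r/\delta)$.

At $q=y^1$, the derivative of $r$ in the direction $(\theta,\theta'y)$ is $\kappa\theta^1$. The derivative of $\vartheta$ is
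$$
\varpi\big(\theta^1r+(\theta^\perp)'y^\perp\big)+(\varpi^\perp)'\theta^\perp .
$$
So Lemma 4 applies with $\ell=\delta$ when $\eta$ is a small constant. For small $\eta$, the perturbed quantile lies where $\chi=1$. It therefore equals
$$
Q^t(u,x)+\Phi^{-1}\big(u-\eta\delta\cos\vartheta(x)\big)-\Phi^{-1}(u)=Q^t(u,x)-\frac{\eta\delta\cos\vartheta(x)}{\varphi(\Phi^{-1}(u))}+O(\delta^2).
$$

The $u$-quantile function of every model in $\mathcal S_M$ lies within $L^2(\mathcal X_1)$-distance $R$ of $V$. Apply this to the perturbed and unperturbed models, and repeat with sine in place of cosine. It follows that $e^{i\vartheta}$ lies within distance $O(R/\delta+\delta)$ of the complex span of $Z$.

In the volume-preserving coordinates $(\bar p,\,p^\perp,\,w+\kappa\bar p^{\,2}/2)$, the functions $e^{i\vartheta}$ are plane waves with frequency $(-\varpi t_u,\varpi^\perp,\varpi)$. These frequencies fill $\delta^{-2}$ times a fixed subset of $\mathbb R^d$ with nonempty interior. The image of $\mathcal X_1$ contains a fixed cube. Choosing frequencies in the Fourier lattice of that cube gives $N\gtrsim\delta^{-2d}$ waves that are orthogonal on it.

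Suppose that $R\le c_1\delta$ for a small enough constant $c_1$. For large $n$, each of these waves then keeps at least half of its squared norm on the cube when projected on the restriction of the span. The projection has trace at most $m$, so $m\ge N/2\gtrsim\delta^{-2d}$. Step 1 now gives $R\gtrsim\delta^{-d}n^{-1/2}=\delta$. Thus $R\gtrsim\delta$ in either case. ∎

## References

1. M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.* 47, 1993.
2. T. Bandyopadhyay, I. Dasgupta and P. K. Pattanaik. Stochastic revealed preference and the theory of demand. *J. Econom. Theory* 84, 1999.
3. E. Beigman and R. Vohra. Learning from revealed preference. *Proc. ACM Conference on Electronic Commerce*, 2006.
4. A. Belloni, V. Chernozhukov, D. Chetverikov and I. Fernández-Val. Conditional quantile processes based on series or many regressors. *J. Econometrics* 213, 2019. arXiv:1105.6154.
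5. R. Blundell, J. Horowitz and M. Parey. Nonparametric estimation of a nonseparable demand function under the Slutsky inequality restriction. *Rev. Econ. Stat.* 99, 2017.
6. R. Blundell, D. Kristensen and R. Matzkin. Bounding quantile demand functions using revealed preference inequalities. *J. Econometrics* 179, 2014.
7. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.
8. P. Chaudhuri. Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* 19, 1991.
9. V. Chernozhukov, I. Fernández-Val and A. Galichon. Quantile and probability curves without crossing. *Econometrica* 78, 2010.
10. V. Chernozhukov, W. K. Newey and A. Santos. Constrained conditional moment restriction models. *Econometrica* 91, 2023.
11. H. Dette, S. Hoderlein and N. Neumeyer. Testing multivariate economic restrictions using quantiles: the example of Slutsky negative semidefiniteness. *J. Econometrics* 191, 2016.
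12. H. Dietert, C. Mouhot, L. Niebel and R. Zacher. Critical trajectories in kinetic geometry. arXiv:2508.14868, 2025.
13. L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli* 9, 2003.
14. H. Edelsbrunner. *Algorithms in Combinatorial Geometry*. Springer, 1987.
15. J. A. Hausman and W. K. Newey. Individual heterogeneity and average welfare. *Econometrica* 84, 2016.
16. S. Hoderlein and J. Stoye. Testing stochastic rationality and predicting stochastic demand: the case of two goods. *Econ. Theory Bull.* 3, 2015.
17. L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.
18. Y. Kitamura and J. Stoye. Nonparametric counterfactuals in random utility models. arXiv:1902.08350, 2019.
19. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
20. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
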